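# Tight Regret Bounds for Decoupled Bandits That Can Rarely Observe the Exploited Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

In each of $T$ rounds of a decoupled bandit, the player exploits one of $K$ arms and observes one arm, possibly a different one. Sekiya and Ito obtain horizon-independent stochastic regret by spending half of all observations on the arm most likely to be exploited. We determine how far this share can be lowered. Suppose that the exploited and observed arms may coincide with probability at most $\rho$. Over stochastic instances with a unique optimal arm and all gaps at least $d$, where $d\le1/4$ and $T\ge K/d^2$, we show that the minimax regret is
$$\Theta\left(\frac{K+\log\min\{Td^2,1/\rho\}}{d}\right).$$
Thus horizon-independent regret is impossible at $\rho=0$, while the unconstrained rate $K/d$ survives at all horizons exactly when $\rho\ge e^{-\mathcal O(K)}$. We also find the exact coefficient of $\log\min\{T,1/\rho\}$ for consistent algorithms, on every instance whose best and second-best arms are unique. One algorithm, which knows only $K$ and $\rho$, matches both lower bounds and has $\mathcal O(\sqrt{KT})$ pseudo-regret against oblivious adversaries.

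## 1 Introduction

In an ordinary multi-armed bandit, the player learns about an arm only by incurring its loss, and stochastic regret grows logarithmically with the horizon [Lai and Robbins, 1985]. The decoupled model of Avner et al. [2012] lets the player choose the exploited arm and the observed arm separately. Stochastic regret can then be bounded independently of $T$, together with the optimal $\mathcal O(\sqrt{KT})$ adversarial regret [Rouyer and Seldin, 2020].

Sekiya and Ito [2026] sharpened this best-of-both-worlds (BOBW) guarantee. With a unique optimal arm $i^\star$ and gaps $\Delta_i$, their algorithm D-TINF-SPM has stochastic regret $\mathcal O(F)$, where
$$F=C_1\left(1+\log\frac{\sqrt{KC_2}}{C_1}\right)\le\sqrt{KC_2},\qquad C_1=\sum_{i\ne i^\star}\frac1{\Delta_i},\quad C_2=\sum_{i\ne i^\star}\frac1{\Delta_i^2}.\tag{1}$$
Both of their algorithms observe the leading arm with probability $1/2$. They identify a constant share for this arm as the essential feature of the design.

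That feature conflicts with their first motivating application, a radio that avoids interference by sensing a channel other than the one it transmits on. Once the exploitation distribution has concentrated, their algorithms sense the transmitting channel about half of the time. Replacing $1/2$ by a small $\rho$ does not resolve this, because the regret can then grow linearly in $\min\{T,1/\rho\}$ (Remark 6.5). We therefore ask what any algorithm can achieve when the two arms may coincide with probability at most $\rho$.

Write $\tau=\min\{T,1/\rho\}$ and $\Lambda(d)=1+\log_+\min\{Td^2,1/\rho\}$. Our contributions are as follows.

First, we prove two lower bounds. The finite-time bound shows that, up to constants, the constraint adds $\Lambda(d)/d$ to the worst-case regret when the smallest gap is $d$. The asymptotic bound shows that consistent algorithms have regret at least $(\Delta_{\min}/\mathcal K^\star-o(1))\log\tau$ when the two best arms are unique. Here $\mathcal K^\star$ is the least divergence needed to make the optimal arm suboptimal. Unlike the Lai–Robbins constant, this coefficient involves no sum over arms.

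Second, we match both bounds with one BOBW algorithm, D-TINF-Audit (Table 1). It retains the bound of Sekiya and Ito up to an additive $\mathcal O(\Lambda(\Delta_{\min})/\Delta_{\min})$, and it attains the asymptotic coefficient exactly. For equal gaps, a share exponentially small in $K$ is therefore as good as $1/2$, up to constants.

**Table 1.** Regret bounds. Stochastic entries assume a unique optimal arm. Section 6 states the further conditions for the lower bounds.

| Result | Share | Stochastic, finite time | Coefficient of $\log\tau$ | Adversarial |
|---|---|---|---|---|
| Sekiya and Ito [2026] | $1/2$ | $\mathcal O(F)$ | not applicable | $\mathcal O(\sqrt{KT})$ |
| D-TINF-Audit | $\rho\in[0,1]$ | $\mathcal O(F+\Lambda(\Delta_{\min})/\Delta_{\min})$ | $\le\Delta_{\min}/\mathcal K^\star$ | $\mathcal O(\sqrt{KT})$ |
| Lower bounds | $\rho\in[0,1]$ | $\Omega((K+\Lambda(d))/d)$, worst case over gaps $\ge d$ | $\ge\Delta_{\min}/\mathcal K^\star$ | $\Omega(\sqrt{KT})$ [Avner et al., 2012] |

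Most of the work lies in showing that the lower bounds are tight. A rarely observed leader has a high-variance loss estimate, and absorbing that variance into the Tsallis regularizer would charge every arm for it. We absorb it into a second regularizer with its own learning rate, which gives the correct order.

The exact coefficient needs another mechanism. We let a bettor wager that the leader is good, and we observe the leader with probability *equal to the reciprocal of the bettor's stake*. The bettor's profit then becomes an unbiased estimate of the leader's cumulative advantage. Since wealth is nonnegative, we obtain an adversarial guarantee. Since wealth grows at rate $\mathcal K^\star$ per observation on stochastic losses, we use asymptotically as few observations as possible.

## 2 Related work

Avner et al. [2012] introduced decoupled bandits. BOBW algorithms were developed by Rouyer and Seldin [2020], Jin et al. [2023], Kim et al. [2026], and Sekiya and Ito [2026]. These works allow the two arms to coincide freely, and we know of no earlier treatment of our constraint in this model.

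The closest stochastic result is that of Degenne et al. [2018]. They give an ordinary bandit player free extra observations with frequency $\epsilon$, and obtain nearly matching bounds of order $\sum_i\log(1/\epsilon)/\Delta_i$. In their model the suboptimal arms are expensive to observe, whereas in ours only the optimal arm is. They do not treat adversarial losses. At $\rho=0$, our feedback is a restriction of the loopless clique of Alon et al. [2015]: we see one of the $K-1$ unplayed arms instead of all of them. Our lower bounds use the standard change-of-measure method [Lai and Robbins, 1985; Lattimore and Szepesvári, 2020].

The algorithm borrows several ideas. Its exploration weights and the three-range summation in Lemma A.1 come from Sekiya and Ito [2026], and its learning rates are an implicit form of stability-penalty matching [Ito et al., 2024]. Zimmert et al. [2019] regularized the complementary coordinates $1-p_i$ in semi-bandits. Testing a stochastic hypothesis with an adversarial fallback goes back to Bubeck and Slivkins [2012] and Auer and Chiang [2016], and Dann et al. [2023] give reductions built around a candidate arm. Our bettor is the universal portfolio of Cover [1991], which Orabona and Jun [2024] use for inference on bounded means. What we add is the use of its stake as an inverse observation probability.

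## 3 Problem setup

There are $K\ge2$ arms. In round $t$, the player draws a pair $(A_t,B_t)$, incurs $\ell_{t,A_t}$, and observes only $\ell_{t,B_t}$. The vectors $\ell_t\in[0,1]^K$ are either fixed in advance (the adversarial regime) or i.i.d. (the stochastic regime). The pseudo-regret is
$$R_T=\max_i\mathbb E\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,i}).$$

For $\rho\in[0,1]$, an algorithm is **$\rho$-limited** if
$$\Pr[A_t=B_t\mid\mathcal H_{t-1}]\le\rho\quad\text{for every }t,$$
where $\mathcal H_{t-1}$ contains its past observations and random choices. We set $1/0=\infty$.

In the stochastic regime, arm $i$ has loss distribution $\nu_i$ and mean $\mu_i$. We assume throughout that the optimal arm $i^\star$ is unique. Put $\Delta_i=\mu_i-\mu_{i^\star}$, $\Delta_{\min}=\min_{i\ne i^\star}\Delta_i$, and $\mu^\circ=\mu_{i^\star}+\Delta_{\min}$. Define
$$\mathcal K^\star=\inf\{\mathrm{KL}(\nu_{i^\star},\nu'):\nu'\text{ is a distribution on }[0,1]\text{ with mean}>\mu^\circ\}.$$
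Pinsker's inequality gives $\mathcal K^\star\ge2\Delta_{\min}^2$, and $\mathcal K^\star=\infty$ if $\mu^\circ=1$. For $\mu^\circ<1$, we use the duality formula of Honda and Takemura [2010]:
$$\mathcal K^\star=\max_{\theta\in[0,1]}\mathbb E_{X\sim\nu_{i^\star}}\log f(\theta,\mu^\circ,X),\qquad f(\theta,m,x)=1-\theta+\theta\,\frac{1-x}{1-m}.\tag{2}$$
For Bernoulli losses, $\mathcal K^\star$ is the binary divergence $\mathrm{kl}(\mu_{i^\star},\mu^\circ)$.

The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\log_+x=\max\{0,\log x\}$.

## 4 Algorithm

D-TINF-Audit alternates between *base rounds*, which run Follow the Regularized Leader (FTRL), and *trials*, which mostly exploit one candidate arm. The FTRL state is frozen during trials. We index base rounds by $u=1,2,\dots$.

### 4.1 Regularization functions and learning rates

On the probability simplex, let
$$\psi(p)=-2\sum_i(\sqrt{p_i}-p_i),\qquad\chi(p)=-2\sum_i\big(\sqrt{1-p_i}-(1-p_i)\big).$$
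For an interior point $p$ with leader $\iota\in\arg\max_ip_i$, define
$$\epsilon=1-p_\iota,\quad h=\sum_{i\ne\iota}\sqrt{p_i},\quad z=\Big(\sum_{i\ne\iota}p_i^{3/4}\Big)^2,\quad a=\frac zh,\quad b=\frac{\epsilon}{\max\{\epsilon,\rho\}}.$$
These are continuous functions of $p$. Cauchy–Schwarz gives $z\le h\epsilon$, so $a,b\in[0,1]$. A subscript $u$ denotes evaluation at $p_u$.

Starting from $\beta_0=\gamma_0=2$ and $\hat L_0=0$, choose $(p_u,\beta_u,\gamma_u)$ so that
$$p_u=\operatorname*{argmin}_p\big\{\langle\hat L_{u-1},p\rangle+\beta_u\psi(p)+\gamma_u\chi(p)\big\},\qquad\beta_u^2=\beta_{u-1}^2+a_u,\quad\gamma_u^2=\gamma_{u-1}^2+b_u.\tag{3}$$
A solution exists. For any proposed increments in $[0,1]^2$, the minimizer is unique, interior, and continuous in those increments. Evaluating $(a,b)$ at the minimizer gives a continuous self-map of $[0,1]^2$, which has a fixed point by Brouwer's theorem. We take the lexicographically smallest one.

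### 4.2 Exploration in base rounds

Let $w$ be the distribution on the non-leaders with $w_i\propto p_{ui}^{3/4}$. Draw $A\sim p_u$. Independently, propose $\iota_u$ with probability $1/2$, and a draw from $w$ otherwise. Observe the proposed arm unless it equals $A$, in which case:

- if $A\ne\iota_u$, observe $\iota_u$;
- if $A=\iota_u$, observe $\iota_u$ with probability $\rho$, and a fresh draw from $w$ otherwise.

Non-leaders have $p_{ui}\le1/2$, so the law $q_u$ of the observed arm $B$ satisfies
$$q_{ui}\ge\frac{w_i}4\quad(i\ne\iota_u),\qquad q_{u\iota_u}\ge\frac{\epsilon_u+\rho(1-\epsilon_u)}2\ge\frac{\max\{\epsilon_u,\rho\}}2.\tag{4}$$
Set $\hat L_u=\hat L_{u-1}+\hat\ell_u$, using the unbiased estimates
$$\hat\ell_{ui}=\frac{\ell_{ui}\mathbb 1\{B=i\}}{q_{ui}}\quad(i\ne\iota_u),\qquad\hat\ell_{u\iota_u}=1-\frac{(1-\ell_{u\iota_u})\mathbb 1\{B=\iota_u\}}{q_{u\iota_u}}.$$

### 4.3 Trials

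Trial $s=1,2,\dots$ has candidate $J=1+(s\bmod K)$. It maintains a substitute arm $I\ne J$, a threshold $m\in[0,1)$, a wealth function $W$ on $[0,1]$, and counters $k,V,Q$. Initially $I$ is arbitrary, $m=0$, $W\equiv8s$, and $k=V=Q=0$.

Before each round, compute the *stake*
$$\sigma=\frac1{1-m}\int_0^1\theta\,W(\theta)\,d\theta.$$
Let $\varphi(k,V)=k\log(V/k)$, with $\varphi(0,0)=0$. The trial ends if
$$\sigma<4\qquad\text{or}\qquad Q>s+\sqrt{\varphi(k,V)}.\tag{5}$$
Otherwise, call the round *free* if $1/\sigma\le\rho$ and *paid* if not, and draw one row of Table 2.

**Table 2.** One round of a trial, with current loss vector $\ell$.

| Type | Probability | Exploit | Observe |
|---|---|---|---|
| Audit | $1/\sigma$ | $J$ if free, $I$ if paid | $J$ |
| Check | $1/\sigma$ | $J$ | $I$ |
| Scan | $1/2$ | $J$ | a uniform arm other than $J$ |
| Idle | $1/2-2/\sigma$ | $J$ | $I$, discarding the result |

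The updates are as follows.

1. After any audit, multiply $W(\theta)$ by $f(\theta,m,\ell_J)$ for every $\theta$.
2. After a paid audit, also add $1$ to $k$, add $\sigma$ to $V$, and subtract $\ell_J$ from $Q$. After a check in a paid round, add $\ell_I$ to $Q$.
3. Divide the trial into consecutive blocks, with $j$ rounds in block $j$. For $i\ne J$, let $\tilde\ell_i=2(K-1)\ell_i\mathbb 1\{\text{arm }i\text{ is scanned}\}$. Before block $j\ge2$, let $\tilde L_i$ be the sum of $\tilde\ell_i$ over block $j-1$, and set
$$I\in\operatorname*{argmin}_{i\ne J}\tilde L_i,\qquad m=\frac{\min\{\tilde L_I,\,j-1\}}{j}.\tag{6}$$

Thus $m$ estimates the loss of the best other arm, and $Q$ estimates the total cost of the paid audits.

### 4.4 Schedule

Let $N$ be the sum of $\epsilon_u$ over the base rounds so far. Let $Q_j$ be the final value of $Q$ in trial $j$, and $Q_j^+$ its positive part. Trial $s$ starts as soon as all earlier trials have ended and
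$$\sqrt N\ge\sum_{j\le s}8j+\sum_{j<s}Q_j^+.\tag{7}$$
Every round outside a trial is a base round. The algorithm is $\rho$-limited by construction and does not use $T$.

## 5 Regret upper bounds

Complete proofs for this section are in Appendix A. Fix an optimal comparator arm, and split the regret against it as $R_T=R^{\rm base}+R^{\rm trial}$. Below, $N$ denotes its value at time $T$, and $\bar k$ is the total number of paid audits by that time. Both parts are controlled by the function
$$\Phi(x)=\sqrt{x\log\big(e\min\{T/x,1/\rho\}\big)},\qquad0\le x\le T,$$
with $\Phi(0)=0$. It is concave and nondecreasing, and $\sqrt x\le\Phi(x)\le\sqrt T$.

### 5.1 Analysis of base rounds

**Lemma 5.1.** *In the adversarial regime, $R^{\rm base}\lesssim\sqrt{KT}$. In the stochastic regime, $R^{\rm base}\lesssim F+\mathbb E\,\Phi(N)$.*

### 5.2 Analysis of trials

**Lemma 5.2.** *In either regime, the following hold.*

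*(i) Given the history at the start of trial $s$, for every arm $i$ and integer $n$, the expected sum of $\ell_J-\ell_i$ over the trial, truncated at $n$ rounds, is at most $8s$.*

*(ii) $R^{\rm trial}\le2\,\mathbb E\sqrt N+\Phi(\mathbb E\bar k)$.*

The next lemma describes a trial with the correct candidate, run without a horizon.

**Lemma 5.3.** *Fix a stochastic instance and $g\in(\frac32\Delta_{\min}^2,\mathcal K^\star)$. There is a constant $C$, depending only on the instance and $g$, with the following property. Given the history at the start of a trial $s$ with $J=i^\star$, there is a random variable $U\ge1$ with $\mathbb EU\le C$ such that:*

*(a) whenever the trial has made $n$ audits, its stake satisfies $\log\sigma\ge\log s+gn-CU$;*

*(b) at every moment, the gaps of the arms exploited in the trial sum to at most $\Delta_{\min}k+U$;*

*(c) if the trial ends, then $\max\{k,Q,\log s\}\le CU$ at its end.*

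### 5.3 Main guarantee

**Theorem 5.4 (Regret upper bounds for D-TINF-Audit).** *For all $\rho\in[0,1]$ and $T\ge1$:*

*(i) Against an oblivious adversary, $R_T\lesssim\sqrt{KT}$.*

*(ii) On a stochastic instance with a unique optimal arm, $R_T\lesssim F+\Lambda(d)/d$ for every $d\in(0,\Delta_{\min}]$.*

*(iii) For every such instance and every $g\in(0,\mathcal K^\star)$, there is a constant $C$, independent of $T$ and $\rho$, such that*
$$R_T\le\frac{\Delta_{\min}}g\log\tau+C\sqrt{\log(e\tau)}.$$
*In particular, $\limsup_{\tau\to\infty}R_T/\log\tau\le\Delta_{\min}/\mathcal K^\star$.*

*Proof sketch.* Parts (i) and (ii) follow from Lemmas 5.1 and 5.2, using the self-bounding inequality $\Delta_{\min}(\mathbb EN+\mathbb E\bar k)\le R_T$ for (ii). For (iii), Lemma 5.3 shows that the number of trials has a geometric tail. Schedule (7) then keeps $\mathbb E\sqrt N$ bounded, so base rounds cost only $\mathcal O(\sqrt{\log(e\tau)})$. A trial that never ends raises its stake above $\tau$ after about $g^{-1}\log\tau$ audits. Later audits are either free or too rare to matter. □

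## 6 Regret lower bounds

To observe the optimal arm, the player must either let the two arms coincide or exploit a suboptimal arm. The following lemma quantifies this. All bounds in this section allow the algorithm to know $T$ and $\rho$. Proofs are in Appendix B.

**Lemma 6.1.** *Take a stochastic instance, and form a second one by replacing $\nu_{i^\star}$ with a distribution $\nu'$ of mean $\mu^\circ+\Delta'$, where $\Delta'>0$. For every integer $1\le n\le T$, the regrets $R_T,R_T'$ of a $\rho$-limited algorithm on the two instances satisfy*
$$R_T+R_T'\ge\frac{n\min\{\Delta_{\min},\Delta'\}}4\exp\left(-\mathrm{KL}(\nu_{i^\star},\nu')\Big(\rho n+\frac{R_T}{\Delta_{\min}}\Big)\right).$$

**Theorem 6.2 (Finite-time lower bound).** *Let $0<d_1\le\dots\le d_{K-1}\le1/4$. For every $\rho$-limited algorithm and every $T$, there is a Bernoulli instance whose $j$-th smallest suboptimality gap lies in $[d_j,2d_j]$ for each $j$, and on which*
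$$R_T\ge\frac{\log\min\{Td_1^2,1/\rho\}-21}{10\,d_1}.$$

For the asymptotic bound, fix any sequence of pairs $(T,\rho)$ along which $\tau\to\infty$, and one $\rho$-limited algorithm for each pair. Call this family *consistent* if $R_T=o(\tau^\alpha)$ for every $\alpha>0$ on every stochastic instance with a unique optimal arm. D-TINF-Audit is consistent by Theorem 5.4(ii).

**Theorem 6.3 (Exact coefficient).** *On every instance whose best and second-best arms are unique, every consistent family satisfies*
$$\liminf\frac{R_T}{\log\tau}\ge\frac{\Delta_{\min}}{\mathcal K^\star}.$$
*For D-TINF-Audit, the limit exists and equals the right-hand side.*

**Corollary 6.4 (Minimax regret).** *Let $0<d\le1/4$ and $T\ge K/d^2$. The minimax regret of $\rho$-limited algorithms over stochastic instances with a unique optimal arm and $\Delta_{\min}\ge d$ is*
$$\asymp\frac{K+\log\min\{Td^2,1/\rho\}}d.$$
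*Consequently, regret $\mathcal O(K/d)$ at all horizons is attainable on this class if and only if $\log(1/\rho)=\mathcal O(K)$.*

**Remark 6.5 (Lowering the share in the existing algorithms).** In either algorithm of Sekiya and Ito, give the leader exploration probability $\rho>0$ and rescale the other probabilities. Suppose that arm 1 is suboptimal. It is the initial leader under their tie-breaking rule. It remains the leader until it is first observed, because its estimated loss stays zero. During this time the optimal arm has exploitation probability at most $1/2$. Hence
$$R_T\ge\frac{\Delta_{\min}}2\sum_{t=0}^{T-1}(1-\rho)^t\ge\frac{\Delta_{\min}\tau}4,$$
whereas the optimal dependence on $\tau$ is logarithmic.

## 7 Conclusion

A limit of $\rho$ on observing the exploited arm acts as an effective horizon of $1/\rho$. Its cost is logarithmic, it is paid once instead of once per arm, and the optimal coefficient is compatible with minimax adversarial regret.

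We have not narrowed the $(\log K)^2$ gap that Sekiya and Ito leave in the $\rho$-independent term for unequal gaps. The constant in Theorem 5.4(iii) can be very large, although part (ii) bounds the regret at every horizon. We also make no efficiency claim for the implicit update (3). Extending the results to multiple optimal arms remains open.

## A Proofs for upper bound analysis

Whether a round is a base round or belongs to a given trial is determined by the past. We may therefore take conditional expectations term by term in sums over either kind of round. We abbreviate $\Delta=\Delta_{\min}$.

### A.1 A summation lemma

**Lemma A.1.** *Let $c_u\in[0,1]$, $v_u\ge0$, and $\lambda_u=(4+\sum_{j\le u}c_j)^{1/2}$. For $0<x\le y$,*
$$\sum_u\frac{c_uv_u}{\lambda_u}\le2x\max_uv_u+\sqrt{\Big(1+2\log\frac yx\Big)\sum_uc_uv_u^2}+\frac1y\sum_{u:\lambda_u>y}c_uv_u.$$

*Proof.* On the range $\lambda_u\le x$, sum the inequality $c_u/\lambda_u\le2(\lambda_u-\lambda_{u-1})$. On the range $x<\lambda_u\le y$, the first value of $c_u/\lambda_u^2$ is at most 1, and each later value is at most $\log(\lambda_u^2/\lambda_{u-1}^2)$. These values sum to at most $1+2\log(y/x)$, and Cauchy–Schwarz gives the middle term. On the remaining range, use $1/\lambda_u<1/y$. □

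### A.2 Proof of Lemma 5.1

**Decomposition.** Let $\Psi_u=\beta_u\psi+\gamma_u\chi$, with Bregman divergence $D_u$, and let $M_u(L)=\min_p\{\langle L,p\rangle+\Psi_u(p)\}$. Since $p_u$ is an interior minimizer,
$$M_u(\hat L_u)=M_u(\hat L_{u-1})+\langle\hat\ell_u,p_u\rangle-S_u,\qquad S_u=\max_p\{\langle\hat\ell_u,p_u-p\rangle-D_u(p,p_u)\}.$$
Also $M_{u-1}(\hat L_{u-1})\le M_u(\hat L_{u-1})+(\Psi_{u-1}-\Psi_u)(p_u)$. Since $\Psi_u$ vanishes at each vertex $e_i$, we have $M_u(L)\le L_i$. Telescoping gives
$$\sum_u\langle\hat\ell_u,p_u-e_i\rangle\le-M_0(0)+\sum_u(\Psi_{u-1}-\Psi_u)(p_u)+\sum_uS_u.\tag{8}$$

**Penalty.** We have $-\psi(p)\le2h\le2\sqrt K$. The inequality $1-\sqrt{1-x}\le x$ gives
$$-\chi(p)\le2\sum_ip_i\sqrt{1-p_i}\le2\sqrt\epsilon+2\epsilon\le4\sqrt\epsilon.$$
Thus $-M_0(0)\le4\sqrt K+8$. By (3), $\beta_u-\beta_{u-1}\le a_u/\beta_u$ and $\gamma_u-\gamma_{u-1}\le b_u/\gamma_u$. Hence
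$$(\Psi_{u-1}-\Psi_u)(p_u)\le\frac{2z_u}{\beta_u}+\frac{4b_u\sqrt{\epsilon_u}}{\gamma_u}.$$

**Stability.** The Bregman divergence of $-2\sqrt{\cdot}$ at $y$, based at $x$, is $(\sqrt y-\sqrt x)^2/\sqrt x$. Let $x\in(0,1]$, $\lambda>0$, and $v\ge-\lambda/2$. With $\delta=\sqrt y-\sqrt x$,
$$v(x-y)-\frac{\lambda\delta^2}{\sqrt x}=-2v\sqrt x\,\delta-\Big(v+\frac\lambda{\sqrt x}\Big)\delta^2\le\frac{v^2x}{v+\lambda/\sqrt x}\le\frac{2v^2x^{3/2}}\lambda.\tag{9}$$
The divergence $D_u$ is a sum of nonnegative coordinate terms. Keep the $\psi$-terms of the non-leaders and the $\chi$-term of the leader.

For a non-leader, apply (9) with $(x,v,\lambda)=(p_{ui},\hat\ell_{ui},\beta_u)$. For the leader, apply it to the complementary coordinate, with $(x,v,\lambda)=(\epsilon_u,-\hat\ell_{u\iota_u},\gamma_u)$. This is allowed because $\hat\ell_{u\iota_u}\le1\le\gamma_u/2$.

Every estimate has conditional second moment at most $1/q_{ui}$. For the leader, this is because $1-2x+x^2/q\le1/q$ for $x\in[0,1]$. By (4), the conditional mean of $S_u$ is therefore at most $8z_u/\beta_u+4b_u\sqrt{\epsilon_u}/\gamma_u$. Substituting in (8),
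$$R^{\rm base}\le4\sqrt K+8+10\,\mathbb E\sum_u\frac{z_u}{\beta_u}+8\,\mathbb E\sum_u\frac{b_u\sqrt{\epsilon_u}}{\gamma_u}.\tag{10}$$

**The second sum in (10).** Apply Lemma A.1 pathwise with $c_u=b_u$, $v_u=\sqrt{\epsilon_u}$, $x=\sqrt N$, and $y=\min\{\sqrt{N/\rho},\sqrt{5T}\}$. If $y=\sqrt{5T}$, the last range is empty. Otherwise $b_u\sqrt{\epsilon_u}\le\epsilon_u/\sqrt\rho$, so that range contributes at most $\sqrt N$. Since $\sum_ub_u\epsilon_u\le N$,
$$\sum_u\frac{b_u\sqrt{\epsilon_u}}{\gamma_u}\le3\sqrt N+\sqrt{N\big(1+\log\min\{5T/N,1/\rho\}\big)}\le5\Phi(N).$$

**The first sum in (10).** In either regime, $\sum_uz_u/\beta_u\le\sqrt K\sum_ua_u/\beta_u\le2\sqrt{KT}$. Together with $\Phi\le\sqrt T$, this proves the adversarial claim.

In the stochastic regime, let $r_u=\sum_ip_{ui}\Delta_i$, so that $\mathbb E\sum_ur_u=R^{\rm base}$. Excluding $i^\star$ instead of $\iota_u$ can only increase the sums defining $h_u$ and $z_u$. Cauchy–Schwarz therefore gives $a_uh_u^2\le h_u^2\le C_1r_u$. Hölder's inequality, applied to $p_i^{3/4}=(p_i\Delta_i)^{1/2}p_i^{1/4}\Delta_i^{-1/2}$, gives $z_u\le\sqrt{C_2}\,r_u$.

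Apply Lemma A.1 with $c_u=a_u$, $v_u=h_u$, $x=C_1/\sqrt K$, and $y=40\sqrt{C_2}$. With $G=1+2\log(y/x)$,
$$10\sum_u\frac{z_u}{\beta_u}\le20C_1+10\sqrt{GC_1\sum_ur_u}+\frac14\sum_ur_u\le20C_1+100\,GC_1+\frac12\sum_ur_u.$$
We have $GC_1\lesssim F$ and $C_1\ge K-1$. Substituting in (10) and absorbing $R^{\rm base}/2$ completes the proof. □

### A.3 Proof of Lemma 5.2

**(i)** Let $\bar W=\int_0^1W(\theta)\,d\theta$. It starts at $8s$ and stays nonnegative. Since $f(\theta,m,x)-1=\theta(m-x)/(1-m)$, its increment in a round is
$$\mathbb 1\{\text{audit}\}\,\sigma\,(m-\ell_J).$$
An audit has probability $1/\sigma$, so this increment is an unbiased estimate of $m-\ell_J$. Hence $\mathbb E\sum(\ell_J-m)\le8s$, where the sum is over the truncated trial.

Fix $i\ne J$. By (6), the thresholds used in block $j\ge2$ sum to at most the total of $\tilde\ell_i$ in block $j-1$. The threshold in block 1 is zero. Thus $\sum m\le\sum\tilde\ell_i$ over every prefix of the trial. Since $\tilde\ell_i$ is unbiased, $\mathbb E\sum(m-\ell_i)\le0$. Adding the two bounds proves (i) for $i\ne J$, and the case $i=J$ is trivial.

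**(ii)** In a trial round,
$$\ell_A-\ell_i=(\ell_J-\ell_i)+\mathbb 1\{\text{paid audit}\}(\ell_I-\ell_J).$$
Checks and audits are equally likely, so the last term has the same conditional mean as the increment of $Q$. Let $\bar s$ be the number of trials begun by time $T$, and evaluate an unfinished trial's counters at time $T$. Part (i) gives
$$R^{\rm trial}\le\mathbb E\sum_{s\le\bar s}(8s+Q_s).$$

On the cone $V\ge4k\geq0$ (setting $\varphi(0,V)=0$), the function $\varphi$ is nonnegative, concave, and positively homogeneous. It is therefore superadditive, and it cannot decrease during a trial. Since $Q$ increases by at most 1 per round, (5) ensures that $Q\le s+1+\sqrt{\varphi(k,V)}$ at all times.

Let $\bar V$ be the sum of the counters $V$ over all trials. If $\bar s\ge1$, then (7) and superadditivity give
$$\sum_{s\le\bar s}(8s+Q_s)\le\sqrt N+\bar s+1+\sqrt{\varphi(\bar k,\bar V)}\le2\sqrt N+\sqrt{\varphi(\bar k,\bar V)}.$$
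The final bound also holds if $\bar s=0$.

Each round adds at most 1 to $\bar V$ in expectation, so $\mathbb E\bar V\le T$. Jensen's inequality yields $\mathbb E\varphi(\bar k,\bar V)\le\mathbb E\bar k\,\log(T/\mathbb E\bar k)$. If $\rho>0$, paid audits have $\sigma<1/\rho$, so also $\varphi(\bar k,\bar V)\le\bar k\log(1/\rho)$. Hence $\mathbb E\sqrt{\varphi(\bar k,\bar V)}\le\Phi(\mathbb E\bar k)$. □

### A.4 Proof of Lemma 5.3

Constants $c,C>0$ below may change between occurrences. They depend only on the instance and $g$.

**A good interval of bets.** There are $\theta\in(0,1)$ and $m_0\in(0,\mu^\circ)$ with $\mathbb E\log f(\theta,m_0,X)>g$, where $X\sim\nu_{i^\star}$. If $\mu^\circ<1$, this follows from (2), concavity in $\theta$, and continuity in $m$. If $\mu^\circ=1$, take $\theta=1/2$ and let $m_0\uparrow1$; the expectation diverges because $\Pr[X<1]>0$. By uniform continuity, there are $0<\theta_0<\theta_1<1$ such that the bounded function
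$$Y(x)=\min_{\theta\in[\theta_0,\theta_1]}\log f(\theta,m_0,x)$$
satisfies $\mathbb EY(X)>g$.

**Three error terms.** Call a block *bad* if it uses $m<m_0$ or a substitute with $\Delta_I\ne\Delta$. Let $U_1$ be the number of rounds in bad blocks. Scans have fixed probabilities, so they may be drawn in advance, making the vectors $\tilde\ell$ i.i.d. and bounded. By (6) and Hoeffding's inequality, block $j$ is reached and bad with probability at most $Ce^{-cj}$. Thus $\mathbb EU_1\le C$.

Let $X_1,X_2,\dots$ be the losses seen in audits, and set
$$U_2=\sup_{n\ge0}\sum_{j\le n}\big(g-Y(X_j)\big),$$
where $n$ ranges over the audit counts reached. Each audit sees a fresh draw from $\nu_{i^\star}$, and $\mathbb Ee^{\eta(g-Y(X))}\le1$ for some small $\eta>0$. The maximal inequality for nonnegative supermartingales gives $\Pr[U_2>x]\le e^{-\eta x}$. Thus $\mathbb EU_2\le C$.

Let $U_3\ge0$ be the supremum over the trial of
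$$Q-\sum_{\text{paid audits so far}}(\Delta_I+\Delta/10).$$
This process changes only in paid rounds. In such a round, its increment $Z$ satisfies, conditionally on the past and for $0<\eta\le1$,
$$\mathbb Ee^{\eta Z}-1=\frac1\sigma\Big(\mathbb Ee^{\eta\ell_I}+\mathbb Ee^{-\eta(\ell_J+\Delta_I+\Delta/10)}-2\Big)\le\frac1\sigma\Big(-\frac{\eta\Delta}{10}+6\eta^2\Big).$$
Here we used $e^x\le1+x+x^2$ for $x\le1$. With $\eta=\Delta/60$, the maximal inequality gives $\mathbb EU_3\le60/\Delta$.

Set $U=1+U_1+U_2+U_3$. Regret arises only in paid audits, and those outside bad blocks cost exactly $\Delta$. This proves (b), and also gives
$$Q\le1.1\,\Delta k+U.\tag{11}$$

**Proof of (a).** Fix $\theta\in[\theta_0,\theta_1]$. Since $f$ is nondecreasing in $m$, an audit outside a bad block multiplies $W(\theta)$ by at least $e^{Y(X_j)}$. An audit inside a bad block multiplies it by at least $1-\theta_1\ge e^{Y(X_j)-C}$. After $n$ audits, therefore,
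$$\sigma\ge\int_{\theta_0}^{\theta_1}\theta W(\theta)\,d\theta\ge cs\exp(gn-U_2-CU_1).$$

**Proof of (c).** If the trial ends because $\sigma<4$, then (a) and $k\le n$ give $\log s+gk\le CU$. Inequality (11) then gives $Q\le CU$.

Suppose instead that it ends by the second condition in (5). If $k\ge1$, then $V$ is at least the stake at the last paid audit, so (a) gives
$$\log(V/k)\ge g(k-1)-CU-\log k.$$
Since $g>1.5\Delta^2$, there is a constant $C'$ such that the right-hand side is at least $1.44\Delta^2k$ whenever $k\ge C'U$. For such $k$, (5) and (11) imply
$$1.2\,\Delta k<Q\le1.1\,\Delta k+U,$$
so $k\le10U/\Delta$. In all cases $k\le CU$, and then $s<Q\le CU$ by (5) and (11). □

### A.5 Proof of Theorem 5.4

**(i)** Add Lemmas 5.1 and 5.2(ii), using $N\le T$ and $\Phi\le\sqrt T$.

**(ii)** We first show that, for every $\eta>0$,
$$\Phi(x)\le\eta x+\Lambda(\eta)/\eta.\tag{12}$$
If $T\le\eta^{-2}$, this follows from $\Phi\le\sqrt T$. Otherwise put $x'=\max\{x,\eta^{-2}\}\le T$. Then
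$$\Phi(x)\le\Phi(x')\le\sqrt{x'\Lambda(\eta)}\le\frac{\eta x'}2+\frac{\Lambda(\eta)}{2\eta},$$
which implies (12) because $\Lambda\ge1$.

By Lemmas 5.1 and 5.2 and Jensen's inequality, there is a universal $C_0\ge1$ with
$$R_T\le C_0\big(F+\Phi(\mathbb EN)+\Phi(\mathbb E\bar k)\big).$$
A base round has conditional regret at least $d\epsilon_u$. A paid round exploits each of the distinct arms $I,J$ with probability at least $1/\sigma$, so it has conditional regret at least $d/\sigma$. Hence $d(\mathbb EN+\mathbb E\bar k)\le R_T$. Applying (12) with $\eta=d/(2C_0)$ gives
$$R_T\le C_0F+\tfrac12R_T+4C_0^2\Lambda(d)/d,$$
which proves (ii).

**(iii)** It suffices to treat $g>\frac32\Delta^2$. Run the algorithm forever, and let $P_s$ be the probability that trial $s$ starts. All constants below are independent of $T$ and $\rho$.

If $J\ne i^\star$, Lemma 5.2(i) and monotone convergence show that trial $s$ has expected length at most $8s/\Delta$. It therefore ends almost surely, and the same bound applies to its expected regret and to $\mathbb EQ_s^+$.

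If $J=i^\star$, Lemma 5.3(c) and Markov's inequality show that the trial ends with conditional probability at most $C/\log s$. This is at most $1/2$ for all sufficiently large $s$. Every $K$-th trial has this candidate, and a trial starts only after all earlier ones end. Hence
$$P_s\le C\,2^{-s/K}.\tag{13}$$

A base round is played only while (7) fails for the next trial, and it adds at most 1 to $N$. Thus
$$\sqrt N\le9+\sum_{s:\text{ trial }s\text{ ends}}\big(8(s+1)+Q_s^+\big).$$
The bounds above and Lemma 5.3(c) give $\mathbb E\sqrt N\le9+C\sum_ssP_s\le C$. Since $\Phi(x)\le(1+\sqrt x)\sqrt{\log(e\tau)}$, Lemma 5.1 yields
$$R^{\rm base}\le C\sqrt{\log(e\tau)}.$$
Likewise, using Lemma 5.3(b,c) for the correct candidate, the trials that end contribute expected regret at most $C\sum_ssP_s\le C$.

At most one trial never ends, and almost surely its candidate is $i^\star$. By Lemma 5.3(a), it makes at most $1+(\log\tau+CU)/g$ audits with $\sigma\le\tau$.

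It remains to count paid audits with $\sigma>\tau$. If $\tau=1/\rho$, there are none. If $\tau=T$, each round contains one with probability at most $1/T$, so their expected number by time $T$ is at most 1.

Finally, by (13), the expected sum of the variables $U$ over all started trials with candidate $i^\star$ is at most $C$. Lemma 5.3(b) now gives $R^{\rm trial}\le(\Delta/g)\log\tau+C$. Adding the base regret proves the displayed bound, and letting $g\uparrow\mathcal K^\star$ proves the last claim. □

## B Proofs for lower bound analysis

### B.1 Proof of Lemma 6.1

Let $\mathbb P,\mathbb P'$ be the laws of the first $n$ rounds under the two instances. If $B_t=i^\star$, then either $A_t=B_t$ or $A_t\ne i^\star$. Therefore
$$\mathbb E\sum_{t\le n}\mathbb 1\{B_t=i^\star\}\le\rho n+\frac{R_T}{\Delta_{\min}}.$$
By the chain rule, $\mathrm{KL}(\mathbb P,\mathbb P')$ equals the left-hand side times $\mathrm{KL}(\nu_{i^\star},\nu')$.

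Let $E$ be the event that $i^\star$ is exploited in at most $n/2$ of these rounds. Then $R_T\ge\frac n2\Delta_{\min}\mathbb P(E)$ and $R_T'\ge\frac n2\Delta'\mathbb P'(E^c)$. The Bretagnolle–Huber inequality [Lattimore and Szepesvári, 2020, Theorem 14.2] states that
$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}.$$
Combining these bounds proves the lemma. □

### B.2 Proof of Theorem 6.2

Put $d=d_1$, and consider the two Bernoulli instances with means
$$\big(\tfrac12\mp d,\ \tfrac12,\ \tfrac12+d_2,\ \dots,\ \tfrac12+d_{K-1}\big).$$
Both have a unique optimal arm and the required gaps. They differ only in arm 1, where the divergence is $2d\log\frac{1+2d}{1-2d}\le9d^2$.

Take $n=\min\{T,\lceil1/(\rho d^2)\rceil\}$, so that $\rho n\le2/d^2$ and $nd^2\ge\min\{Td^2,1/\rho\}$. With $x=d\max\{R_T,R_T'\}$, Lemma 6.1 gives
$$2x\ge\frac{nd^2}4e^{-18-9x}.$$
Since $x\le e^x$, we obtain $10x\ge\log(nd^2)-18-\log8\ge\log(nd^2)-21$. □

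### B.3 Proof of Theorem 6.3

The lower bound is trivial if $\mathcal K^\star=\infty$. Otherwise, take any $\nu'$ with mean above $\mu^\circ$ and $\mathrm{KL}(\nu_{i^\star},\nu')<\infty$. The second instance in Lemma 6.1 has a unique optimal arm, namely the original second-best arm. Consistency therefore applies to both instances.

With $n=\lfloor\tau\rfloor$, we have $\rho n\le1$, and the lemma gives
$$\mathrm{KL}(\nu_{i^\star},\nu')\Big(1+\frac{R_T}{\Delta_{\min}}\Big)\ge\log\tau-\log(R_T+R_T')-\mathcal O(1)\ge(1-o(1))\log\tau.$$
Divide by $\log\tau$, take the lower limit, and optimize over $\nu'$. Theorem 5.4(iii) supplies the matching upper bound. □

### B.4 Proof of Corollary 6.4

The upper bound follows from Theorem 5.4(ii) and $F\le\sqrt{KC_2}\le K/d$.

The lower bound $\Omega(K/d)$ is Theorem 6.1 of Sekiya and Ito [2026]; we recall the standard argument. Start with $K$ Bernoulli arms of mean $1/2$, and let instance $i$ lower the mean of arm $i$ by $d$. Put $n=\lfloor K/(32d^2)\rfloor\in[1,T]$.

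We have $\mathrm{kl}(1/2,1/2-d)\le4d^2$. By the chain rule, Pinsker's inequality, and Cauchy–Schwarz, the expected fraction of the first $n$ rounds spent exploiting the optimal arm, averaged over $i$, is at most
$$\frac1K+\sqrt{\frac{2d^2n}K}\le\frac34.$$
Some instance therefore has regret at least $dn/4\ge K/(256d)$.

Let $L=\log\min\{Td^2,1/\rho\}\ge0$. Combining this bound with Theorem 6.2, applied with all $d_j=d$, shows that the minimax regret is at least
$$\frac1d\max\Big\{\frac K{256},\frac{L-21}{10}\Big\}\gtrsim\frac{K+L}d.$$
Letting $T\to\infty$ gives the final assertion. □
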